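\documentclass[aps,notitlepage,eqsecnum]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\def\reals{\mathbb{R}}
\def\Ecal{\mathcal{E}}
\def\Ocal{\mathcal{O}}
\def\im{\mathrm{i}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}

\begin{document}

\title{Training error of nonlinear vector autoregressive models:\\
a short proof of the scaling laws by counting zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nonlinear vector autoregressive (NVAR) models, or next-generation reservoir
computers (NG-RCs), fit the flow map of a dynamical system by a linear
combination of fixed features. Gross recently showed that their training error
scales with the time step at a rate set by the first Lie coefficient missing
from the feature span, and derived corresponding laws for monomial, Fourier and
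delay libraries. We prove these laws from one application of Rolle's theorem:
a curve that meets a subspace $n$ times stays close to it to order $n$. The
proof needs no infinite Lie series, extrapolation stencil or finite-difference
weights. It also improves the delay law. If each of $\Gamma$ taps represents
the state and its first $r$ time derivatives, the root-mean-square error has
order at least $\Gamma(r+1)$, where the earlier bound was $\max\{\Gamma,r+1\}$.
An example attains the new order.
\end{abstract}

\maketitle

\section{Introduction}

Regression on explicit nonlinear features is a long-standing way to forecast
time series \cite{billings}. It has attracted new interest through its relation
to reservoir computing \cite{bollt,gauthier}. The same regression underlies
extended dynamic mode decomposition \cite{williams}, and approximation errors
have been studied for both Koopman and Carleman methods \cite{korda,forets}.
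With delayed inputs, a trained model can be compared with a multistep
integrator \cite{chen,zhang}.

The dependence of the training error on the time step was determined by Gross
\cite{gross}. His derivation, the only one we know of, consists of three
computations. For the general law, the infinite Lie series is projected term by
term and its squared norm is expanded into a double series. For delays, an
extrapolation stencil is found by matching Taylor coefficients, and its error
is combined with the general law. For Fourier features, finite-difference
weights in frequency space are defined by moment equations, multiplied across
coordinates and inserted into a further expansion.

In the present work, one lemma replaces all three computations. The general law
and the delay law become the same count of zeros, and the Fourier estimate
follows by substituting a logarithm. For the general law alone the saving is
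modest: the formal computation in Ref.~\cite{gross} is already short, and our
lemma reduces there to Taylor's theorem. The main saving is that delays need no
separate argument and that no predictor weights are ever constructed. We also
prove two nonvanishing statements that Ref.~\cite{gross} asserts to be generic.
Its numerical findings and its auxiliary estimates on truncated flow maps,
semigroup defects and forecast horizons are not treated here.

The projection formulation and the degree count for polynomial fields follow
Ref.~\cite{gross}. The lemma is the classical argument for the interpolation
remainder \cite{davis}, applied to a linear functional that vanishes on the
model class. The logarithmic substitution is the identity $hD=\log(1+\Delta)$
of the calculus of finite differences \cite{hildebrand}, and Fourier modes are
also treated as monomials in Carleman--Fourier linearization \cite{cms}. The
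improved delay exponent is the local error order of Hermite extrapolation,
familiar from multistep multiderivative methods \cite{jeltsch,hairer}.

\section{NVAR/NG-RC Model}

Let $f$ be a smooth vector field on an open set $\Omega\subset\reals^d$, with
flow $\Phi_t$. Its Lie coefficients are $F_0(x)=x$ and $F_{k+1}=(\nabla F_k)f$.
The states are drawn from a probability measure $\mu$, which may be the
empirical measure of a fixed sample. Norms and distances refer to
$L^2(\mu;\reals^d)$. We regard the increment as a curve in this space,
\beq
\gamma(t)=\Phi_t-F_0,\qquad \gamma^{(k)}(t)=F_k\circ\Phi_t\quad(k\ge1).
\label{eq:curve}
\eeq
We assume that this curve is smooth on some interval $[-T,T]$ and put
$B_k=\max_{|t|\le T}\|\gamma^{(k)}(t)\|$. Reference~\cite{gross} leaves its
regularity assumptions implicit. Ours holds whenever the Lie series used there
converges to $\gamma$ in $L^2$ for small times. It also holds, without
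analyticity, whenever $\mu$ has compact support in $\Omega$.

A finite library $g$ of square-integrable features defines the model class
$V=\{Hg\}$, where $H$ ranges over the real readout matrices with $d$ rows. For
a time step $h=\Delta t\in(0,T]$, the mean-square training error and the
defects are
\beq
\Ecal(h)=\dist(\gamma(h),V)^2,\qquad \varepsilon_k=\dist(F_k,V)\quad(k\ge1).
\eeq
If $F_0\in V$, predicting the next state gives the same error as predicting the
increment.

We call $\mu$ \emph{nondegenerate} if no nonzero real-analytic function on
$\reals^d$ vanishes on its support. The zero set of such a function has
Hausdorff dimension at most $d-1$ \cite{mityagin}, so any support of larger
dimension suffices. This condition is used only where stated.

\section{Scaling laws for Markovian dynamical systems}

We state the results here and prove them in Appendix~\ref{app}.

\subsection{Instantaneous feature libraries}

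Write $a_k=\varepsilon_kh^k/k!$ and $m_0=\min\{k\ge1:\varepsilon_k>0\}$, with
$\min\emptyset=\infty$. Let $\Pi_M$ be the space of real polynomials on
$\reals^d$ of total degree at most $M$.

\begin{theorem}[Scaling laws of Ref.~\cite{gross}]\label{thm:inst}
\leavevmode
\begin{enumerate}
\item \emph{Asymptotic law.} If $m_0<\infty$, then
\beq
\Ecal(h)=\frac{\varepsilon_{m_0}^2}{(m_0!)^2}\,h^{2m_0}+\Ocal(h^{2m_0+1}).
\label{eq:asym}
\eeq

\item \emph{Pre-asymptotic law.} For all $1\le m\le n$,
\beq
\bigl|\sqrt{\Ecal(h)}-a_m\bigr|\le
\sum_{1\le k\le n,\ k\ne m}a_k+\frac{B_{n+1}h^{n+1}}{(n+1)!}.
\label{eq:pre}
\eeq

\item \emph{Polynomial feature library.} Let $f$ be polynomial of degree at
most $p$, where $p\ge2$. Suppose that $V$ contains $\Pi_M^d$ but not
$\Pi_{M+1}^d$, where $M\ge1$. Then
\beq
m_0\ge r+1,\qquad r=\left\lfloor\frac{M-1}{p-1}\right\rfloor,
\label{eq:poly}
\eeq
with equality unless the coefficients of $f$ lie in a proper algebraic set.
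For the library of monomials of degree at most $M$, this set is the same for
all nondegenerate $\mu$.

\item \emph{Fourier feature library.} Let $f$ be polynomial of degree $p\ge2$,
and let $\mu$ be supported in $[-R,R]^d$. Let the library consist of
$\cos(\omega_0\,\nu\cdot x)$ and $\sin(\omega_0\,\nu\cdot x)$ for
$\nu\in\{0,\dots,N\}^d$, $N\ge1$, with or without the state $x$. Put
$\rho=\omega_0R>0$, and let $\eta_k$ be the largest exponent of a single
coordinate in $F_k$ (zero if $F_k=0$). Then
\beq
\varepsilon_k\le C\rho^{N+1-\eta_k}\qquad\text{whenever }\eta_k\le N.
\label{eq:defect}
\eeq
The order $m_*=\min\{k\ge1:\eta_k>N\}$ is at least
$1+\lfloor(N-1)/(p-1)\rfloor$, and for each integer $1\le m\le m_*$,
\beq
\bigl|\sqrt{\Ecal(h)}-a_m\bigr|\le
C\Bigl(\sum_{k=1}^{m-1}\rho^{N+1-\eta_k}h^k+h^{m+1}\Bigr).
\label{eq:four}
\eeq
The constants $C$ do not depend on $\omega_0$ or $h$. If $\mu$ is
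nondegenerate, then $m_0=1$.
\end{enumerate}
\end{theorem}

Part 2 gives a precise meaning to a pre-asymptotic window. Wherever its right
side is at most $\delta a_m$, the error $\sqrt{\Ecal(h)}$ equals
$\varepsilon_mh^m/m!$ up to a relative error $\delta$. For $m>1$ and
$\varepsilon_1,\varepsilon_m>0$, the terms $a_1$ and $a_m$ cross at
\beq
h_\times=(m!\,\varepsilon_1/\varepsilon_m)^{1/(m-1)}.
\eeq
For Fourier features, Eq.~\eqref{eq:four} gives $\Ecal(h)\le Ch^{2m}$ whenever
$h\le1$ and $\rho\le h^{m-1}$. As in Ref.~\cite{gross}, the two-sided law
$\Ecal\approx a_m^2$ applies on the range where $a_m$ dominates.

\subsection{Delay-feature libraries}

With $\Gamma$ taps, the model class is a finite-dimensional subspace $W_h$ of
$L^2$ containing all readouts $(Hg)\circ\Phi_{-jh}$, $0\le j<\Gamma$. It may
also contain products of different taps. The training error is
$\Ecal_\Gamma(h)=\dist(\gamma(h),W_h)^2$.

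\begin{theorem}\label{thm:delay}
Let $m\ge1$, and suppose that each of $F_0,\dots,F_{m-1}$ equals a readout of
$g$ on $\Omega$. Put $n=m\Gamma$. Then, for $\Gamma h\le T$,
\beq
\sqrt{\Ecal_\Gamma(h)}=\frac{(\Gamma!)^m}{n!}\,h^n
\bigl(\dist(F_n,W_h)+\theta\bigr),\qquad |\theta|\le\Gamma B_{n+1}h.
\label{eq:delay}
\eeq
\end{theorem}

Since $\dist(F_n,W_h)\le\|F_n\|$, the case $m=1$ gives the linear-delay bound
$\Ecal_\Gamma\le\|F_\Gamma\|^2h^{2\Gamma}+\Ocal(h^{2\Gamma+1})$ of
Ref.~\cite{gross}. For a polynomial field and monomials of degree at most $M$,
we may take $m=r+1$ with $r$ as in Eq.~\eqref{eq:poly}. This yields
\beq
\Ecal_\Gamma(h)=\Ocal\bigl(h^{2\Gamma(r+1)}\bigr),
\label{eq:product}
\eeq
which implies the bound $\Ocal(h^{2\max\{\Gamma,r+1\}})$ obtained there.

\section{Examples}

The following examples illustrate the exponents and are not used in the proof.

\paragraph*{A generic field.}
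The Halvorsen system consists of $\dot x=-ax-by-bz-y^2$ and its cyclic
permutations. On the invariant line $x=y=z=u$ it reduces to
$\dot u=-(a+2b)u-u^2$, so $F_k$ has degree exactly $k+1$. For monomials of
degree at most $M$ and nondegenerate $\mu$, we get $\Ecal(h)\asymp h^{2M}$.

\paragraph*{An exceptional field.}
The Sprott cubic jerk system, another benchmark of Ref.~\cite{gross}, has
$f=(y,z,J)$ with $J=-az+xy^2-x^3$. Its second coefficient
$F_2=(z,\,J,\,-aJ+y^3+2xyz-3x^2y)$ is still cubic. Thus $M=3$ gives $m_0\ge3$,
whereas the generic value is $2$. The exceptional set in part 3 cannot be
omitted.

\paragraph*{Sharpness of the delay law.}
Take $\dot x=x^2$, a measure with infinite compact support, and all monomials
of degree at most $M$ in the taps $\Phi_{-jh}(x)=x/(1+jhx)$. Here $r+1=M$,
$n=M\Gamma$ and $F_n=n!\,x^{n+1}$. Every feature lies in $\Pi_n/q_h$, where
$q_h=\prod_{j=0}^{\Gamma-1}(1+jhx)^M$. Since $q_h\to1$ uniformly on the support,
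\[
\dist(F_n,W_h)\ge\dist(F_n,\Pi_n/q_h)\longrightarrow\dist(F_n,\Pi_n)>0.
\]
Hence $\Ecal_\Gamma(h)\asymp h^{2M\Gamma}$, and the order in
Eq.~\eqref{eq:product} is attained for all $M$ and $\Gamma$.

\section{Summary}

The order of the root-mean-square training error is at least the number of
times that the increment curve meets the model class, counted with
multiplicity, and for a fixed instantaneous library it equals the multiplicity
at $t=0$. Represented Lie coefficients raise the multiplicity of a meeting,
while delays add further meetings, so the two effects multiply. A high one-step
order need not give stable forecasts. For $m=\Gamma=2$, it is realized by
$x_{j+1}=-4x_j+5x_{j-1}+h[4f(x_j)+2f(x_{j-1})]$, the standard example of an
unstable multistep method \cite{hairer}.

\appendix

\section{Zero counting and error scaling}\label{app}

\subsection{A library-independent lemma}

A curve $\kappa$ \emph{meets} a subspace $W$ at $t_1,\dots,t_n$ if, at each
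time that occurs $m$ times in this list, the vectors
$\kappa,\kappa',\dots,\kappa^{(m-1)}$ lie in $W$.

\begin{lemma}
Let $W$ be a closed subspace of a real Hilbert space, and let $\kappa$ be a
$C^n$ curve on a compact interval $I$ that meets $W$ at $t_1,\dots,t_n\in I$.
Put $\pi(t)=\prod_{i=1}^n(t-t_i)$. For every $t\in I$ and every vector $v$,
\beq
\dist(\kappa(t),W)=\frac{|\pi(t)|}{n!}\bigl(\dist(v,W)+\theta\bigr)
\quad\text{for some }\theta\text{ with }
|\theta|\le\max_{s\in I}\|\kappa^{(n)}(s)-v\|.
\eeq
\end{lemma}

\begin{proof}
We may assume $\pi(t)\ne0$. Given $w\perp W$ with $\|w\|\le1$, choose $c$ so
that $\langle w,\kappa(t)\rangle=c\,\pi(t)$. The real function
$\langle w,\kappa\rangle-c\,\pi$ has the $n+1$ zeros $t,t_1,\dots,t_n$, counted
with multiplicity. By Rolle's theorem, its $n$th derivative vanishes at some
$s\in I$. Hence
\[
\langle w,\kappa(t)\rangle=\frac{\pi(t)}{n!}
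\bigl(\langle w,v\rangle+\langle w,\kappa^{(n)}(s)-v\rangle\bigr).
\]
Take absolute values and maximize over $w$, using
$\dist(u,W)=\max_w|\langle w,u\rangle|$.
\end{proof}

\subsection{Asymptotic, delay and pre-asymptotic laws}

\emph{Theorem~\ref{thm:delay} and part 1 of Theorem~\ref{thm:inst}.}
By Eq.~\eqref{eq:curve}, the curve $\gamma$ meets $W_h$ with multiplicity $m$
at each of $0,-h,\dots,-(\Gamma-1)h$. Apply the lemma with $t=h$, $v=F_n$ and
$I=[-(\Gamma-1)h,h]$. Since $\pi(h)=(\Gamma!)^mh^n$ and
$\|\gamma^{(n)}(s)-F_n\|\le B_{n+1}|s|$, this is Eq.~\eqref{eq:delay}. The same
count applies to $V$ with $\Gamma=1$ and $m=m_0$, even if $F_0\notin V$,
because $\gamma(0)=0$. Squaring then gives Eq.~\eqref{eq:asym}.

\emph{Part 2.}
The curve $\gamma(t)-\sum_{k=1}^nt^kF_k/k!$ vanishes with multiplicity $n+1$ at
$0$. By the lemma with $v=0$, its distance from $V$ at $t=h$ is at most
$B_{n+1}h^{n+1}/(n+1)!$. The triangle inequality for the seminorm
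$\dist(\cdot,V)$ gives Eq.~\eqref{eq:pre}.

\subsection{Polynomial feature libraries}

A Lie derivative raises the degree by at most $p-1$, so
\beq
\deg F_k\le D_k:=1+k(p-1).
\label{eq:deg}
\eeq
Since $D_r\le M$, we have $F_0,\dots,F_r\in\Pi_M^d$, and $m_0\ge r+1$.

For generic equality, put $D=D_{r+1}>M$. Let $U\subsetneq\Pi_D$ consist of the
polynomials that agree $\mu$-almost everywhere with a linear combination of
features. Then $\varepsilon_{r+1}=0$ exactly when all components of $F_{r+1}$
lie in $U$. This is a system of polynomial equations in the coefficients of
$f$, so it suffices to find one $f$ that violates it. By the multinomial
theorem, the powers $\ell^D$ with $\ell=1+b\cdot x$ and $b\ne0$ span $\Pi_D$.
Choose one outside $U$ and take $f=\ell^p\,b/|b|^2$. Then
$f\cdot\nabla\ell=\ell^p$, so $F_{r+1}=D_0\cdots D_r\,\ell^D\,b/|b|^2$ has a
component outside $U$. Finally, for the monomial library and any nondegenerate
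$\mu$ we have $U=\Pi_M$, so the equations do not depend on $\mu$. This proves
part 3.

\subsection{Fourier feature libraries}

For $\rho>1/2$, Eq.~\eqref{eq:defect} follows from $\varepsilon_k\le\|F_k\|$.
Let $\rho\le1/2$ and put $z_j=e^{\im\omega_0x_j}-1$. On $[-R,R]^d$ we have
$|z_j|\le\rho$ and $\im\omega_0x_j=\log(1+z_j)$. The real span $S$ of the
features contains the real part of every complex polynomial in $z$ of degree at
most $N$ in each variable.

Given a monomial $x^\alpha$ with $n:=N+1-\max_j\alpha_j\ge1$, consider
\beq
\kappa(s)=\operatorname{Re}\Bigl[\Bigl(\frac{z}{\im\omega_0}\Bigr)^{\alpha}
\Lambda(sz)\Bigr],\quad 0\le s\le1,\qquad
\Lambda(z)=\prod_{j=1}^d\Bigl(\frac{\log(1+z_j)}{z_j}\Bigr)^{\alpha_j}.
\eeq
Here $\Lambda$ is holomorphic on the unit polydisc and $\kappa(1)=x^\alpha$.
Each derivative in $s$ brings out one more factor $z_j$. Therefore
$\kappa^{(k)}(0)\in S$ for $k<n$, and
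$|\kappa^{(n)}(s)|\le CR^{|\alpha|}\rho^n$, where $C$ depends only on the $n$th
derivatives of $\Lambda$ on the polydisc of radius $1/2$. The lemma in scalar
$L^2(\mu)$, with $t=1$ and $v=0$, gives
$\dist(x^\alpha,S)\le CR^{|\alpha|}\rho^n$. Summing over the monomials of $F_k$
proves Eq.~\eqref{eq:defect}.

The bound on $m_*$ follows from $\eta_k\le D_k$. Inserting
Eq.~\eqref{eq:defect} into Eq.~\eqref{eq:pre} with $n=m$ gives
Eq.~\eqref{eq:four}.

If $\mu$ is nondegenerate and $\varepsilon_1=0$, then $f$ equals a readout on
the support of $\mu$, and hence on all of $\reals^d$. This is impossible,
because readouts grow at most linearly and $\deg f\ge2$. Thus $m_0=1$, which
completes part 4. \qed

\end{document}
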